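# Private capacities for agents with several machines

Claude

*Autonomous unpublished manuscript*

**Abstract**

When each selfish agent owns one related machine, with private speed and private capacity, a truthful mechanism can minimize the makespan exactly. We ask what is possible when each of the $n$ agents owns two machines.

Without capacities there is a simple truthful $2$-approximation. We prove that with private capacities every deterministic truthful mechanism has ratio $\Omega(\log n)$, even for identical jobs. This bound is tight for mechanisms that may *pad* machines with dummy work: one of them achieves $O(\log n)$ for every set of jobs. If the capacities are public, padding gives a constant ratio. Thus, for mechanisms with padding, the privacy of the capacities costs a factor $\Theta(\log n)$. Our mechanisms are not claimed to run in polynomial time. Finally, if each agent decides which of her machines runs each of her jobs, the best deterministic ratio becomes $\Theta(n)$. These results hold for any fixed number $k\ge2$ of machines per agent.

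# 1 Introduction

A mechanism that buys work from selfish agents has to learn what the work costs them, and often also how much of it they can do. Auletta, Penna and Persiano [APP09] model the second kind of information as a *private capacity*, beyond which the cost is infinite. They prove that min-max problems for one-parameter agents still have exact truthful mechanisms [APP09, Theorem 15]. They also introduce the following multidimensional domain [APP09, Example 3], but do not study its approximability.

**Example 1 (two related machines per agent)** Jobs of known sizes must be scheduled on $2n$ machines, which belong in pairs to $n$ agents. Machine $j$ needs time $t_j$ per unit of work and accepts at most $c_j$ units. Only its owner knows these two numbers. An agent whose machines $j$ and $j'$ receive work $w_j$ and $w_{j'}$ bears the cost $t_jw_j+t_{j'}w_{j'}$. The designer wants a small makespan $\max_j t_jw_j$.

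Without capacities the second machine causes little trouble. We can keep only the faster machine of each agent, which loses a factor of at most $2$, and run the exact mechanism of Archer and Tardos [AT01]. With capacities the faster machine may fill up, so the slower one cannot be discarded. Is a constant ratio still possible? If not, is this because the capacities exist, or because they are private?

We consider deterministic mechanisms for $n$ agents with $k\ge2$ machines each, and write $m=kn$. A mechanism uses *padding* if it may give a machine dummy work. Dummy work respects the capacity, costs the owner as much as real work, and counts towards the makespan. In procurement terms, the buyer may order more than she needs. Our results are as follows.

- With private capacities, every truthful mechanism has ratio $\Omega(k\log n)$, with or without padding (Theorem 6). In particular, Example 1 has no truthful constant approximation.
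- With private capacities and padding, ratio $O(k\log m)$ is achievable for every set of jobs (Theorem 7). This matches the lower bound whenever $k$ is at most polynomial in $n$.
- With public capacities and padding, ratio $O(k^32^k)$ is achievable, independently of $n$ (Theorem 11).
- If the agents place their jobs on their machines themselves, the best ratio with private capacities is $\Theta(m)$ (Theorem 13).

Our two new mechanisms need padding. Without it, the ratio for Example 1 lies between $\Omega(\log n)$ and $2n$, and we do not close this gap. We also place no limit on computation. Even deciding whether the jobs fit within the capacities is NP-hard.

**Connections with existing work.** The closest work is [APP09]. For two-parameter agents it shows that two-cycle monotonicity need not imply truthfulness, and it gives no approximation bounds. For one machine per agent and no capacities, Christodoulou and Kovács [CK13] give a deterministic truthful polynomial-time approximation scheme. Ventre [Ven06] treats agents who control several machines, using mechanisms with verification, which we do not use. Private quantity limits also appear in Bayesian optimal auctions [IK08, MV09, DHP17], where the objective is expected profit.

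For unrelated machines, Christodoulou, Koutsoupias and Kovács [CKK23] proved the conjecture of Nisan and Ronen [NR01] that the best deterministic ratio is $n$. Linear lower bounds for randomized mechanisms followed [ACK+26, WXZ26]. Leucci, Mamageishvili and Penna [LMP18] prove linear lower bounds for two other min-max problems. In these constructions the number of private parameters per agent grows with $n$, so they do not apply to Example 1, where it is four. We know of no earlier superconstant lower bound, and no sublinear upper bound, for that example.

We borrow two standard tools: the description of truthful mechanisms by menus (the taxation principle), and a discrete form of the payment formula of Myerson [Mye81] and of Archer and Tardos [AT01]. Logarithmic payments for related machines already appear in [AT01]. Our lower bound turns such a payment into a loss in makespan.

## 1.1 Agents with several machines

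The jobs have public positive sizes. Their total size is $D$ and the smallest size is $p$. There are $n\ge2$ agents, and agent $i$ owns a set $M_i$ of $k$ machines. Machine $j$ has a unit cost $t_j\ge0$ and a capacity $c_j\ge0$.

A nonnegative vector $w$, indexed by the machines, *holds the jobs* if they can be assigned so that each machine $j$ receives total size at most $w_j$. The set of such vectors is topologically closed and upward closed. Given an assignment, the *free room* of machine $j$ is $w_j$ minus the total size of its jobs.

Each agent bids costs and capacities for her machines, and may misreport them in either direction. As in [APP09], the output must respect the reported capacities. We therefore admit only bid profiles whose capacity vector holds the jobs.

A mechanism outputs payments, an assignment of the jobs, and a work vector $w\le c$. *Without padding*, $w_j$ equals the total size assigned to $j$. *With padding*, it may be any larger number up to $c_j$. The utility of agent $i$ is her payment minus $\sum_{j\in M_i}t_jw_j$. It is $-\infty$ if one of her true capacities is exceeded.

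**Definition 2** *A mechanism is truthful if, whatever the others bid, every agent maximizes her utility by bidding her true costs and capacities. It has ratio $\rho$ if $\max_jt_jw_j\le\rho\cdot\mathrm{OPT}$ on every profile, where $\mathrm{OPT}$ is the least makespan of an assignment within the capacities.*

When capacities are *public*, the agents bid only costs. In all these variants, the VCG mechanism is truthful and has ratio at most $m$. Indeed, it minimizes the total cost, and an optimal schedule has total cost at most $m\cdot\mathrm{OPT}$ (compare [NR01]).

### 1.1.1 Menus for a single agent

Fix an agent $i$ and the bids of the others. A *bundle* is a nonnegative vector $w$ indexed by $M_i$, and $|w|$ is the sum of its entries. When only agent $i$ is under discussion, $t$ and $c$ denote her own cost and capacity vectors. Machine $j$ is *full* if $w_j=c_j$.

**Fact 3** *Let a set $W$ of bundles and a penalty $Q:W\to\mathbb R$ be independent of the bid of agent $i$. Give her a bundle minimizing $t\cdot w+Q(w)$ over $\{w\in W:w\le c\}$, and pay her $-Q(w)$. Then bidding truthfully maximizes her utility.*

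Indeed, a false bid yields either another bundle from the same minimization or an infinite cost. If $0\in W$, adding $Q(0)$ to the payment also makes her truthful utility nonnegative.

The difficulty is coordination. The agents choose from their menus separately, and the chosen bundles must together hold the jobs.

### 1.1.2 Levels

For $T\ge0$ let
$$s_j(T)=\min\{c_j,\,T/t_j\},$$
with $s_j(T)=c_j$ if $t_j=0$. This is the work that machine $j$ can complete by time $T$. It is continuous, concave and nondecreasing in $T$, and it equals $c_j$ for large $T$.

**Definition 4 (level)** *A bundle $w$ of agent $i$ suffices at $T$ if $w$, together with $(s_j(T))_{j\notin M_i}$, holds the jobs. Let $W$ be the set of bundles that suffice at some $T$. The level $\tau(w)$ of $w\in W$ is the least $T\in\{0\}\cup\{2^r:r\in\mathbb Z\}$ at which $w$ suffices.*

The least such $T$ exists by closedness. Neither $W$ nor $\tau$ depends on the bid of agent $i$. When capacities are public, we keep in $W$ only the bundles $w\le c$.

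Both of our mechanisms use a penalty of the form
$$Q(w)=\Phi(w)+T\cdot H_T(w),\qquad T=\tau(w),\tag{1}$$
where the second term is $0$ at level $0$. The function $\Phi$ is continuous and nonincreasing on $W$. Each $H_T$ is continuous on the bundles of level $T$, with values in $[B,2B]$ for a number $B$ independent of $T$.

**Lemma 5** *For a penalty of the form (1), the minimum in Fact 3 is attained, and some minimizer has the largest total $|w|$. Such a minimizer $w$ has the following properties.*

1. *If $\tau(w)=0$, every machine of cost $0$ is full.*
2. *If $\tau(w)>0$ and $j$ is not full, a sufficiently small increase of $w_j$ does not change the level.*
3. *Let $s=(s_j(\mathrm{OPT}))_{j\in M_i}$, $z=(w-s)^+$ and $w'=s+z/2$. Then $\tau(w')\le2\,\mathrm{OPT}$ and*
$$t\cdot w\le(2k+8B)\,\mathrm{OPT}+2\bigl(\Phi(w')-\Phi(w)\bigr).$$

The proof is in Appendix A.1. Our mechanisms always select a minimizer of largest total.

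# 2 A logarithmic lower bound

We show that an agent must earn a large reward for making her secondary machines cheap. If her first machine has enough capacity, they are no longer needed, yet she must keep the reward. An agent with an expensive first machine can then collect it by taking too much work.

**Theorem 6** *Let $k\ge2$ and $n\ge4$. With private capacities, every deterministic truthful mechanism has ratio at least $(k-1)\ln(n/2)/180$. This holds with or without padding, and even for unit jobs.*

Proof. Let the mechanism have finite ratio $\rho$. Put $A=kn^2$ and take $D=(n+1)A$ unit jobs. We write $\langle\lambda,a,\theta\rangle$ for the type whose first machine has cost $\lambda$ and capacity $a$, and whose $k-1$ *secondary* machines have cost $\theta$ and capacity $D$.

Let each agent $l$ have type $\langle0,A,\theta_l\rangle$, with the $\theta_l$ independent and uniform in $\{2,\dots,n\}$. The secondary machines receive at least $A$ units of work in total. Hence some agent $i$ receives at least $A/n$ units on her secondary machines in expectation.

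Fix the types of the other agents. Let $y(\theta)$ be the secondary work of agent $i$ when $\theta_i=\theta$, and define
$$Y=\sum_{\theta=2}^ny(\theta),\qquad Z=\sum_{l\ne i}\frac1{\theta_l}.$$
Averaging over the other agents gives $\mathbb E[Y]\ge(n-1)A/n\ge A/2$. We claim that, for every choice of their types,
$$Y\le\frac{9\rho A}{(k-1)Z}.\tag{2}$$

Assume $Y>0$, and let $U$ denote the truthful utility of agent $i$. Type $\langle0,A,\theta-1\rangle$ can bid $\langle0,A,\theta\rangle$, so
$$U\langle0,A,\theta-1\rangle\ge U\langle0,A,\theta\rangle+y(\theta).$$
Type $\langle0,2A,1\rangle$ can bid $\langle0,A,1\rangle$. Summing these constraints gives
$$U\langle0,2A,1\rangle\ge U\langle0,A,n\rangle+Y.\tag{3}$$

On the bid $\langle0,2A,1\rangle$ the machines of cost $0$ hold all jobs, so $\mathrm{OPT}=0$. Agent $i$ then gets no secondary work and at most $2A$ units on her first machine. Her payment is the left side of (3).

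Now let $\lambda=Y/(3A)$. Type $\langle\lambda,2A,n\rangle$ can obtain this payment at cost at most $2Y/3$. Therefore
$$U\langle\lambda,2A,n\rangle>U\langle0,A,n\rangle .$$
It follows that the bid $\langle\lambda,2A,n\rangle$ puts more than $A$ units on the first machine. Otherwise type $\langle0,A,n\rangle$ could make this bid, execute the resulting bundle at no greater cost, and gain. So the makespan on this bid exceeds $\lambda A=Y/3$.

We bound the optimum of this instance without using agent $i$. Fill the first machines of the other agents, which leaves $2A$ jobs. These can be distributed so that each secondary machine of agent $l\ne i$ gets at most $\lceil2A/((k-1)Z\theta_l)\rceil$ of them. Since $Z\le n/2$ and $A=kn^2$,
$$\mathrm{OPT}\le\frac{2A}{(k-1)Z}+n\le\frac{3A}{(k-1)Z}.$$
This proves (2).

Finally, let $h=\mathbb E[Z]=\sum_{\theta=2}^n1/\theta$, so that $h\ge\max\{1,\ln(n/2)\}$. The variance of $Z$ is at most $\sum_{\theta\ge2}\theta^{-2}<1$, and always $Z\ge1/2$. Chebyshev's inequality gives
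$$\mathbb E[1/Z]\le\frac2h+2\Pr[Z<h/2]\le\frac2h+\frac8{h^2}\le\frac{10}h.$$
Taking expectations in (2) yields $\rho\ge(k-1)h/180$. □

The proof uses only one private bit about an agent's capacities: whether her first machine holds $A$ or $2A$ units.

# 3 Mechanisms with padding

We first match Theorem 6. We then show that the dependence on $n$ disappears when the capacities are public.

## 3.1 A logarithmic ratio is possible

**Theorem 7** *With private capacities, there is a deterministic truthful mechanism with padding whose ratio is $O(k\log m)$ for every set of jobs. In fact, the total cost of each agent is $O(k\log m)\cdot\mathrm{OPT}$.*

The idea is that a reward of $T\ln w_j$ induces machine $j$ to supply $s_j(T)$. Over all scales of $w_j$ this reward is unbounded, and the argument of Section 2 would exploit it. We pay it only on $O(\log m)$ scales near the current slack. Machines that are too slow for these scales may stay idle, because the slack can absorb their jobs. Two further terms pay for the slack itself.

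Fix agent $i$ and the other bids, and define
$$S(T)=\sum_{j\notin M_i}s_j(T),\qquad \mathrm{slack}(x,T)=x+S(T)-D+p,$$
$$\pi(x)=\inf\Bigl\{\frac{T}{\mathrm{slack}(x,T)}\ :\ T\ge0,\ \mathrm{slack}(x,T)>0\Bigr\}.$$
If $w$ suffices at $T$, then $\mathrm{slack}(|w|,T)\ge p$. The function $\pi$ is finite and nonincreasing for $x\ge D-\sum_{j\notin M_i}c_j$, and it vanishes for $x\ge D$.

For a bundle $w$ of level $T>0$ we write
$$\sigma=\mathrm{slack}(|w|,2T),\qquad\Delta=S(T)-S(T/4).$$

**Lemma 8** *Every bundle $w$ of level $T>0$ satisfies the following.*

1. *$p+S(2T)-S(T)\le\sigma<4m\Delta$.*
2. *If $\mathrm{slack}(|w|,T/4)\ge0$, then $\sigma\ge\Delta$.*
3. *If $\mathrm{slack}(|w|,T/4)<0$, then $\pi(|w|)\ge T/(4\sigma)$.*

The proof is in Appendix A.2. Set $L=32m^4$ and $B=3(k+2)\ln(4m)+3k\ln L$. Our mechanism uses the penalty (1) with
$$\Phi(w)=12(k+2)\int_{|w|}^\infty\pi(x)\,dx,$$
$$H_T(w)=B+3(k+2)\ln\frac{4m\Delta}{\max\{\sigma,\Delta\}}+3\sum_{j\in M_i}\ln\frac{w_j+\sigma}{w_j+\sigma/L}.\tag{4}$$
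By Lemma 8, the first logarithm in (4) lies in $[0,\ln(4m)]$. Each of the others lies in $[0,\ln L]$. So $H_T$ takes values in $[B,2B]$, and Lemma 5 applies.

We call $\mu=T/\sigma$ the *rate* of a bundle of positive level.

**Lemma 9** *Suppose the selected bundle has level $T>0$ and rate $\mu$, and machine $j\in M_i$ is not full. Then $t_j>\mu$. Moreover, $t_j>L\mu$ or $t_jw_j\ge2T$.*

Proof. Increase $w_j$ slightly. The level stays $T$, and $\sigma$ grows at rate $1$. Whichever of the hypotheses of Lemma 8(2) and 8(3) holds at $w$ continues to hold.

Consider $\Phi$ and the term of $T\cdot H_T$ containing the first logarithm. Both are nonincreasing in $w_j$. One of them has right derivative at most $-3(k+2)T/\sigma$: the logarithm in the case of Lemma 8(2), and $\Phi$ in the case of Lemma 8(3).

The derivative of the sum of logarithms in (4) is
$$\frac1{w_j+\sigma}-\frac1{w_j+\sigma/L}+\sum_{j'\in M_i}\Bigl(\frac1{w_{j'}+\sigma}-\frac{1/L}{w_{j'}+\sigma/L}\Bigr)\le\frac{k+1}\sigma-\frac1{w_j+\sigma/L}.$$
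Since $w$ is a minimizer, the right derivative of $t\cdot w+Q(w)$ is nonnegative. Thus
$$t_j\ge\frac{3T}\sigma+\frac{3T}{w_j+\sigma/L}.$$
In particular $t_j>\mu$. If $t_j\le L\mu$, then $t_jw_j\ge3T-t_j\sigma/L\ge2T$. □

**Lemma 10** *The bundles selected for the $n$ agents together hold the jobs.*

Proof. Here $w$ denotes the vector of all selected work, and $T_i$ is the level of the bundle of agent $i$. By Lemmas 5(1) and 9, every machine of cost $0$ is full. Hence $w_j\ge s_j(0)$ for all $j$, and we are done if some $T_i$ is $0$.

Assume that all levels are positive. Let $\sigma_i$ and $\mu_i=T_i/\sigma_i$ be the quantities of agent $i$. For a set $F$ of machines that are not full, put $\mathrm{speed}(F)=\sum_{j\in F}1/t_j$. Define
$$F_i=\{j\notin M_i:\ w_j<s_j(2T_i)\}.$$
No machine of $F_i$ is full. We first show that it is enough to find an agent $i$ with
$$\mathrm{speed}(F_i)\le\frac1{4m\mu_i}.\tag{5}$$

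Take an assignment showing that her bundle suffices at $T_i$. Under $w$, every machine outside $F_i$ can keep its jobs. The jobs on $F_i$ have total size
$$V\le T_i\cdot\mathrm{speed}(F_i)\le\frac{\sigma_i}{4m}.$$
If $V=0$ there is nothing to move. Otherwise $p\le V\le\sigma_i/(4m)$, and
$$\sum_{j\notin F_i}w_j\ge(D-p+\sigma_i)-2T_i\cdot\mathrm{speed}(F_i)\ge D+\sigma_i-\frac{3\sigma_i}{4m}\ge D+\frac{\sigma_i}4.$$
So some machine outside $F_i$ has free room at least $\sigma_i/(4m)$. It can take all the jobs of $F_i$.

It remains to find an agent satisfying (5). Let $u$ be an agent of smallest level and $v$ an agent of smallest rate. There are two cases.

1. ($\mu_u\le8m^2\mu_v$.) Let $j\in F_u$ belong to agent $l$. Then $t_jw_j<2T_u\le2T_l$, so Lemma 9 gives $t_j>L\mu_l\ge L\mu_v$. Hence
$$\mathrm{speed}(F_u)\le\frac m{L\mu_v}\le\frac1{4m\mu_u},$$
and $u$ satisfies (5).

2. ($\mu_u>8m^2\mu_v$.) We bound the speed of all machines that are not full. By Lemma 9, each of them falls into one of three groups.

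   - Machines of $u$. Each has $t_j>\mu_u$, so their speed is at most $k/\mu_u$.
   - Machines of an agent $l\ne u$ with $t_j>L\mu_l$. Their speed is at most $m/(L\mu_v)$.
   - Machines of an agent $l\ne u$ with $t_jw_j\ge2T_l\ge2T_u$. Each has $s_j(2T_u)-s_j(T_u)=T_u/t_j$. By Lemma 8(1) for agent $u$, these differences sum to at most $\sigma_u$. So their speed is at most $1/\mu_u$.

   Since $k+1\le m$, we get
$$\mathrm{speed}(F_v)\le\frac{k+1}{\mu_u}+\frac m{L\mu_v}\le\frac1{4m\mu_v},$$
and $v$ satisfies (5). □

Proof of Theorem 7. Select every agent's bundle from her menu. Assign the jobs using Lemma 10, and fill the free room with dummy work. The mechanism is truthful by Fact 3.

To bound the cost of an agent, take $s$, $z$ and $w'$ as in Lemma 5(3). The bundle $s$ suffices at $\mathrm{OPT}$, so $\mathrm{slack}(|w'|,\mathrm{OPT})\ge|z|/2+p$. Consequently
$$\pi(x)\le\frac{\mathrm{OPT}}{|z|/2+p}\qquad\text{for all }x\ge|w'|.$$
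Since $|w|\le|w'|+|z|/2$, we obtain $\Phi(w')-\Phi(w)\le12(k+2)\,\mathrm{OPT}$. Lemma 5(3) now gives
$$t\cdot w\le\bigl(2k+8B+24(k+2)\bigr)\,\mathrm{OPT}=O(k\log m)\cdot\mathrm{OPT}.\qquad\square$$

## 3.2 Public capacities

If the capacities are known, the menu can anticipate each of the $2^k$ possible sets of full machines. For each set, it rewards the total work of the remaining machines as if they were a single machine.

**Theorem 11** *With public capacities, there is a deterministic truthful mechanism with padding whose ratio is $O(k^32^k)$ for every set of jobs.*

Proof. Fix agent $i$ and the other bids. For $I\subseteq M_i$ let $y_I(w)=\sum_{j\in M_i\setminus I}w_j$. Let $\tau_I(y)$ be the least $T\in\{0\}\cup\{2^r:r\in\mathbb Z\}$ such that the jobs fit into machines of sizes $c_j$ for $j\in I$, machines of sizes $s_j(T)$ for $j\notin M_i$, and one further machine of size $y$. Put $\tau_I(y)=\infty$ if there is no such $T$.

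The function $\tau_I$ is nonincreasing and vanishes for $y\ge D$. Merging the machines of $M_i\setminus I$ shows that
$$\tau_I(y_I(w))\le\tau(w)\qquad\text{for all }w\in W.\tag{6}$$

Let $\eta_I(T)=\min\{y\ge0:\tau_I(y)\le T/2\}$. We use the penalty (1) with $B=2k^32^k$ and
$$\Phi(w)=2k^2\sum_{I}\int_{y_I(w)}^\infty\frac{\tau_I(y)}{y+p}\,dy,\qquad H_T(w)=B+2k^2\sum_{I:\ \eta_I(T)>0}\Bigl(k-\frac{y_I(w)}{\eta_I(T)}\Bigr)^+.$$
Levels are bounded on $W$, so (6) shows that $\Phi$ is finite and continuous. Thus Lemma 5 applies, and Fact 3 gives truthfulness.

We claim that if the selected bundle $w$ has level $T$, then every set of jobs that fits into $(s_j(T))_{j\in M_i}$ also fits into $w$. For $T=0$ this follows from Lemma 5(1). It is also clear if all machines of the agent are full.

Otherwise let $I$ be the set of her full machines, and write $y=y_I(w)$ and $\eta=\eta_I(T)$. Every $j\in M_i\setminus I$ has $w_j<\eta$, because $w$ does not suffice at $T/2$. Hence $\eta>0$ and $y<k\eta$.

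Increase such a $w_j$ slightly. The level is unchanged and no term of $Q$ increases. If $y<\eta$, then $\tau_I\ge T$ just to the right of $y$, and the term of $\Phi$ indexed by $I$ falls at rate at least $2k^2T/(y+p)$. If $y\ge\eta$, the term of $T\cdot H_T$ indexed by $I$ falls at rate $2k^2T/\eta$, which is no smaller. By minimality,
$$t_j\ge\frac{2k^2T}{y+p}\qquad\text{for all }j\in M_i\setminus I.$$

Now take jobs assigned within $(s_j(T))_{j\in M_i}$. The full machines can keep theirs. The remaining jobs have total size
$$V\le\sum_{j\in M_i\setminus I}\frac T{t_j}\le\frac{y+p}{2k}.$$
If $V>0$, then $p\le V$ and so $y\ge kV$. Some machine of $M_i\setminus I$ therefore has $w_j\ge V$ and can take all these jobs. This proves the claim.

Let $u$ be an agent of smallest level, and take an assignment showing that her bundle suffices at that level. By the claim, every other agent can fit her jobs from this assignment into her own bundle. So the selected bundles hold the jobs.

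Finally, take $w'$ as in Lemma 5(3). We have $w'\ge w/2$, and (6) gives $\tau_I(y)\le2\,\mathrm{OPT}$ for $y\ge y_I(w')$. Hence
$$\Phi(w')-\Phi(w)\le2k^2\cdot2^k\cdot2\ln2\cdot\mathrm{OPT}.$$
Lemma 5(3) bounds the cost of each agent by $O(k^32^k)\cdot\mathrm{OPT}$. □

Theorems 6, 7 and 11 together determine the price of keeping the capacities private.

**Corollary 12** *For every fixed $k\ge2$, the best ratio of a deterministic truthful mechanism with padding is $\Theta(1)$ with public capacities and $\Theta(\log n)$ with private capacities.*

# 4 Agents who place the jobs themselves

So far the mechanism has decided the work of every machine, as in [APP09]. Suppose instead that it only hands each agent a set of jobs. She then places them on her machines at minimum cost, subject to her capacities. In this model no deterministic mechanism improves on VCG by more than a constant factor.

**Theorem 13** *Let $k\ge2$ and $n\ge3$. Suppose that capacities are private and agents place their own jobs. Then the best ratio of a deterministic truthful mechanism is at most $m$ and at least $(k-1)\lfloor(n-1)/2\rfloor/10$. The lower bound holds for unit jobs, even if the mechanism may add dummy unit jobs.*

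Proof. VCG still minimizes the total cost, which gives the upper bound. For the lower bound, take a truthful mechanism of finite ratio. Let $q=k-1$ and $h=\lfloor(n-1)/2\rfloor$. There are $D=qN$ unit jobs, where $N\to\infty$ with $n$ and $k$ fixed.

For $\alpha\in\mathbb Z_{\ge0}^n$, give agent $l$ one machine of cost $0$ and capacity $q\alpha_l$, and $q$ machines of cost $1$ and capacity $1$. The *deficit* of this profile is $d=N-\sum_l\alpha_l$. Profiles with $0\le d\le2h$ are admissible. In such a profile each agent has cost at most $q$, and the costs sum to at least $qd$.

A *line* consists of an agent $i$ and a vector $\alpha_{-i}$ with sum at most $N$. It contains at most one profile of each deficit. Its *weight* is the sum of the costs of agent $i$ over its profiles of deficits $1,\dots,h$.

There are $n\Lambda$ lines, where $\Lambda=\binom{N+n-1}{n-1}$. For each $d\le2h$ there are $\binom{N-d+n-1}{n-1}=(1-o(1))\Lambda$ profiles of deficit $d$. So the average weight of a line is at least
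$$(1-o(1))\frac{qh(h+1)}{2n}\ge(1-o(1))\frac{qh}4.$$
Every weight is at most $qh$, and only a fraction $o(1)$ of the lines lack a profile of deficit $2h$. For large $N$, some line therefore contains all the deficits $0,\dots,2h$ and has weight above $qh/5$.

Fix this line, and let $U_d$ be the utility of its agent $i$ at deficit $d$. Her free machine has capacity $a+q(2h-d)$ for some $a\ge0$. At deficit $d-1$ she can execute at no cost the jobs she would receive at deficit $d$. So $U_{d-1}$ is at least $U_d$ plus her cost at deficit $d$. Summing gives
$$U_0>U_h+qh/5.$$
At deficit $0$ the optimum is $0$. There she receives at most $a+2qh$ jobs and is paid $U_0$.

Now give agent $i$ a free machine of capacity $a$ and a second machine of cost $1/10$ and capacity $D$. Her remaining machines have capacity $0$. By bidding as at deficit $0$ she obtains utility at least $U_0-2qh/10>U_h$. Her truthful payment therefore exceeds $U_h$.

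She must then receive more than $a+qh$ jobs. Otherwise her type at deficit $h$ could collect this payment at no cost. So her second machine runs for more than $qh/10$ time units. But $\mathrm{OPT}\le1$, because the $q(n-1)$ unit machines of the other agents can take the $2qh$ jobs that do not fit on free machines. □

# A Postponed proofs

## A.1 Proof of Lemma 5

The set $\{w\in W:w\le c\}$ is compact. It contains $c$ because the bids are admissible.

We check that the second term of (1) is lower semicontinuous. At level $0$ this is clear, since the term is nonnegative. Let $w$ have level $T>0$. The bundles that suffice at $T/2$ form a closed set, so all bundles of $W$ near $w$ have level at least $T$. On those of level $T$ the term is continuous. On those of higher level it is at least $2TB\ge T\cdot H_T(w)$.

The minimizers therefore form a nonempty compact set, and one of them has the largest total.

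For part 1, increasing the work of a machine of cost $0$ keeps the level at $0$ and does not increase $\Phi$. If that machine were not full, we would get a minimizer with a larger total.

For part 2, a small increase cannot lower the level, as shown above. An increase never raises it.

For part 3, note that $s\le w'\le c$ and that $s$ suffices at $\mathrm{OPT}$. Hence $w'$ is available to the agent and $\tau(w')\le2\,\mathrm{OPT}$. Also $t\cdot w'\le k\,\mathrm{OPT}+t\cdot w/2$. By minimality of $w$,
$$t\cdot w+\Phi(w)\le k\,\mathrm{OPT}+\frac{t\cdot w}2+\Phi(w')+4B\,\mathrm{OPT}.$$
Rearranging gives the claim. □

## A.2 Proof of Lemma 8

The lower bound in part 1 follows from $\mathrm{slack}(|w|,T)\ge p$.

For the upper bound, call a machine $j\notin M_i$ *growing* if $s_j(T/2)<s_j(T)$. Such a machine is below its capacity at time $T/2$, so $s_j(T/4)=s_j(T/2)/2\le s_j(T)/2$. Hence $s_j(T)\le2(s_j(T)-s_j(T/4))$. The sizes $s_j(T)$ of the growing machines thus sum to at most $2\Delta$.

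Take an assignment showing that $w$ suffices at $T$. Since $w$ does not suffice at $T/2$, some growing machine has a job. This gives $0<p\le2\Delta$.

No machine that is not growing, including those of $M_i$, has free room $2\Delta$ or more. Such a machine could take all the jobs of the growing machines, and then $w$ would suffice at $T/2$. A growing machine has free room at most $2\Delta$ as well. The total free room is therefore $|w|+S(T)-D\le2m\Delta$.

Concavity of $S$ gives $S(2T)-S(T)\le4\Delta/3$. Since $m\ge2$,
$$\sigma\le2m\Delta+\tfrac43\Delta+2\Delta<4m\Delta.$$

For part 2, we have $\sigma\ge\mathrm{slack}(|w|,T)=\mathrm{slack}(|w|,T/4)+\Delta\ge\Delta$.

For part 3, write $g(T')=\mathrm{slack}(|w|,T')$ and consider any $T'$ with $g(T')>0$. The hypothesis implies $T'>T/4$. If $T'\le2T$, then $g(T')\le\sigma$, and so $T'/g(T')\ge T/(4\sigma)$. If $T'>2T$, then concavity and $g(T)\ge0$ give
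$$g(T')\le g(T)+\frac{T'-T}T\bigl(\sigma-g(T)\bigr)\le\frac{T'}T\,\sigma,$$
and so $T'/g(T')\ge T/\sigma$. Taking the infimum over $T'$ proves $\pi(|w|)\ge T/(4\sigma)$. □
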